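# Well-posedness for a system of generalized quasi-variational inclusion problems with convex constraints under almost every coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Agarwal, Cho and Huang gave metric characterizations of Levitin-Polyak well-posedness for a system of generalized quasi-variational inclusion problems with fixed, lower semicontinuous constraint mappings. We perturb the constraints as well. For constraints $(z,h(x)+Bz)\in C$, with $z$ in a separable Banach space, $h$ continuous and $\mathbb R^m$-valued, and $C$ closed and convex, we find the necessary and sufficient condition for the characterizations to hold for all admissible data. It is satisfied for almost every $B$, without any lower semicontinuity or Slater assumption.

For finite Euclidean systems with compact $C$ and Lipschitz data, we determine the extra tolerance caused by a perturbation of size $\delta$, at points with nonempty constraint sets. If $m\ge2$ and $\psi$ is a concave modulus, then $O(\psi(\delta)^{1/(m+1)})$ suffices for every $C$ and almost every $B$ if and only if $\int_0^1dt/\psi(t)<\infty$. For $m=1$ the exact order is $\delta^{1/2}$. We also disprove the Hadamard well-posedness theorem of the same authors and replace it by a necessary and sufficient condition.

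**MSC:** 49J40; 49K40; 90C31; 52A20

**Keywords:** system of generalized quasi-variational inclusion problems; Levitin-Polyak well-posedness; Hadamard well-posedness; convex constraints; integral test

## 1 Introduction

A problem is well-posed when its approximate solutions are close to exact ones. Tykhonov [1] formalized this for minimization. Levitin and Polyak [2] admitted slightly infeasible points (for short, LP well-posedness), and Zolezzi [3] admitted perturbed data. Tests based on the diameter or the measure of noncompactness of approximate solution sets go back to Furi and Vignoli [4]. They were obtained for generalized quasi-variational inclusions in [5, 6], for general parametric inclusions in [7], and for bilevel problems under relaxed semicontinuity in [8]. Li *et al.* [9] proved both tests for the systems introduced by Lin [10]. They assume fixed, closed, subcontinuous and lower semicontinuous constraint mappings and, for the second test, a finite-dimensional parameter space.

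Hadamard well-posedness concerns exact solutions of perturbed problems. In [9] it is asserted for graphical convergence of all the data. Related convergence results are due to Lignola and Morgan [11] and, recently, to Cotrina *et al.* [12]. In stability results of this type, inner convergence of the constraint sets is usually assumed, or derived from a Slater condition by the argument of Robinson [13]. For shared constraints, however, the Slater condition can fail at a solution in a way that no linear perturbation removes (Example 3.1). Lower semicontinuity without the Slater condition was studied for linear systems by Daniilidis *et al.* [14].

The relevant geometry is that of Ewald, Larman and Rogers [15]: almost no direction is parallel to a segment in the boundary of a convex body. See [16, Section 2.3] for Zalgaller's version for flats, and [17] for the use of such theorems in optimization. For a prescribed direction, Hölder regularity of the shadow boundary can fail [18].

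In this paper we extend both tests of [9] to perturbations of all the data over an arbitrary metric space. For convex constraints we determine exactly when the tests are valid for all admissible data, and we show that this is so for almost every coupling operator. The main quantitative result, for finite Euclidean systems with compact convex constraints and Lipschitz data, is an integral test for the effect of perturbing the constraints. Its sufficiency half adapts the method of [15]. Its necessity half needs a new construction.

Section 2 contains the definitions. Section 3 treats LP well-posedness. In Section 4 we give a counterexample to Theorems 4.2 and 4.3 of [9] and prove the correct statements.

## 2 Preliminaries

Let $I$ be an index set, $(P,d_0)$ a metric space and $p^*\in P$. For $i\in I$, let $K_i$ be a nonempty closed subset of a complete metric space $(X_i,d_i)$, and let $Y_i,Z_i$ be Hausdorff topological vector spaces. We give $K=\prod K_i$ the complete metric $d=\sup_i\min\{1,d_i\}$ and $Y=\prod Y_i$ the product topology. Consider mappings
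$$A_i:P\times K\to2^{K_i},\qquad T_i:P\times K\to2^{Y_i},\qquad G_i:P\times K\times Y\times K_i\to2^{Z_i}$$
and continuous $e_i:K\to Z_i$. Empty values are allowed, and $d_i(\cdot,\emptyset)=\infty$.

The system (SQVIP) asks for $x\in K$ such that, for some $y\in Y$ and all $i\in I$,
$$x_i\in A_i(p^*,x),\qquad y_i\in T_i(p^*,x),\qquad 0\in G_i(p^*,x,y,z)\quad\forall z\in A_i(p^*,x).$$
Its solution set is $S$. Two special cases are the following.

(I) If $A_i$ and $T_i$ do not depend on $p$, we have the setting of [9].

(II) If $G_i=(-\infty,\theta_i(z,x_{-i})-\theta_i(x)]$ and $e_i=1$, we have a generalized Nash game with costs $\theta_i$.

**Definition 2.1** A point $x\in K$ is an *$\epsilon$-solution at $p$* if, for some $y\in Y$ and all $i$, we have $d_i(x_i,A_i(p,x))\le\epsilon$, $y_i\in T_i(p,x)$ and
$$0\in G_i(p,x,y,z)+[0,\epsilon]e_i(x)\quad\forall z\in A_i(p,x).$$
A sequence $\{x^n\}$ is *LP approximating* if $x^n$ is an $\epsilon_n$-solution at $p^n$, with $\epsilon_n\to0$ and $p^n\to p^*$.

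**Definition 2.2** [9] (SQVIP) is *LP well-posed by perturbations* if $S$ is a single point to which all LP approximating sequences converge. It is *generalized LP well-posed by perturbations* if $S\neq\emptyset$ and each such sequence has a cluster point in $S$.

**Definition 2.3** The data $(T,G)$ are *admissible* if, for all $i$ and $x$, the set $T_i(p^*,x)$ is compact, $T_i$ is upper semicontinuous (u.s.c.) at $(p^*,x)$, and $\operatorname{gph}G_i$ contains every point of its closure with first coordinate $p^*$.

We write $\mu$ for the Kuratowski measure of noncompactness, $\mathcal H$ for the Hausdorff distance, and $|E|$ for the Lebesgue measure of a set $E$. Limits of sets are in the sense of Painlevé-Kuratowski [19].

**Definition 2.4** The system has *convex constraints* if each $X_i$ is a separable Banach space, $K_i$ is convex and
$$A_i(p,x)=\{z:(z,h_i(p,x)+B_iz)\in C_i(p)\}.\tag{1}$$
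Here the *coupling* $B_i:X_i\to\mathbb R^{m_i}$ is bounded and linear, and $h_i$ is continuous at every $(p^*,x)$. The sets $C_i(p)\subset K_i\times\mathbb R^{m_i}$ are nonempty, closed and convex, and $C_i(p^n)\to C_i:=C_i(p^*)$ whenever $p^n\to p^*$.

For example, a constraint $\sum_j(g_j(x_j)+B_jx_j)\le r$ shared by finitely many players, with continuous componentwise convex $g_j$, has this form. Take $C_i=\{(z,w):z\in K_i,\ g_i(z)+w\le r\}$ and let $h_i$ be the sum over $j\ne i$.

To a convex set $C$ and a coupling $B$ we associate
$$F(u)=\{z:(z,u+Bz)\in C\},\qquad U=\{u:F(u)\neq\emptyset\},\qquad\Gamma=\{(z,u):z\in F(u)\}.$$
Indices and primes on $C$ are inherited by $F$, $U$ and $\Gamma$.

**Definition 2.5** [20] A property holds for *almost every* element of a Banach space if it holds outside a Borel set all of whose translates are null for one compactly supported probability measure. In finite dimensions this is the Lebesgue notion.

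**Definition 2.6** A *modulus* is a nondecreasing function $\psi:(0,\infty)\to(0,\infty)$ with $\psi(t)/t$ nonincreasing. Positive nondecreasing concave functions are examples.

## 3 The Levitin-Polyak well-posedness for (SQVIP)

Let $\Omega(\delta,\epsilon)$ be the set of $\epsilon$-solutions at parameters $p$ with $d_0(p,p^*)\le\delta$. We use the following condition.

**(H1)** If $p^n\to p^*$, $x^n\to x$ and $d_i(x_i^n,A_i(p^n,x^n))\to0$ for all $i$, then $x_i\in A_i(p^*,x)\subset\liminf_nA_i(p^n,x^n)$ for all $i$.

**Proposition 3.1** *If $(T,G)$ are admissible and* (H1) *holds, then the limit of a convergent LP approximating sequence lies in $S$.*

*Proof* Let $x^n\to x$, with $p^n,\epsilon_n,y^n$ as in Definition 2.1, and fix a free ultrafilter on $\mathbb N$. Along it, $y_i^n$ converges to some $y_i\in T_i(p^*,x)$. Otherwise this compact set would be covered by finitely many open sets, each containing $y_i^n$ only for a set of indices outside the ultrafilter, contrary to upper semicontinuity.

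By (H1), $x_i\in A_i(p^*,x)$, and each $z\in A_i(p^*,x)$ is a limit of points $z^n\in A_i(p^n,x^n)$. Choose $\lambda_n\in[0,\epsilon_n]$ with $-\lambda_ne_i(x^n)\in G_i(p^n,x^n,y^n,z^n)$. The limit along the ultrafilter gives $0\in G_i(p^*,x,y,z)$. □

**Theorem 3.1** *Let $(T,G)$ be admissible and let* (H1) *hold. Then:*

(a) (SQVIP) *is LP well-posed by perturbations if and only if $\Omega(\delta,\epsilon)\ne\emptyset$ for all $\delta,\epsilon>0$ and $\operatorname{diam}\Omega(\delta,\epsilon)\to0$ as $(\delta,\epsilon)\to(0,0)$;*

(b) *it is generalized LP well-posed by perturbations if and only if the same holds with $\mu$ in place of* diam.

*Proof* Under generalized well-posedness, $S$ is nonempty and compact, because sequences in $S$ are LP approximating. Also $\sup_{x\in\Omega(\delta,\epsilon)}d(x,S)\to0$, since otherwise some LP approximating sequence would stay away from $S$. Twice this supremum bounds $\mu(\Omega(\delta,\epsilon))$, and it bounds the diameter if $S$ is a point. As $S\subset\Omega(\delta,\epsilon)$, both conditions are necessary.

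Assume the condition in (b). Then LP approximating sequences exist. Each has a tail in every $\Omega(\delta,\epsilon)$ with $\delta,\epsilon>0$, so it is totally bounded and has a cluster point. This point lies in $S$ by Proposition 3.1. The condition in (a) implies that in (b). It also forces $S$ to be a point and every LP approximating sequence to converge to it. □

**Remark 3.1** Closed, lower semicontinuous mappings $A_i$ independent of $p$ satisfy (H1). Thus Theorem 3.1 contains Theorems 3.1 and 3.2 of [9], without subcontinuity and without $\dim P<\infty$. Its proof follows the classical pattern. The real question is when (H1) holds.

For convex constraints, consider a condition on the unperturbed data only; compare [14] for linear systems.

**(H2)** If $x_i\in A_i(p^*,x)$ for all $i$, then for each $i$ either $h_i(p^*,x)\in\operatorname{int}U_i$ or $A_i(p^*,x)=\{x_i\}$.

**Theorem 3.2** *Fix the unperturbed convex constraints $C_i,B_i,h_i(p^*,\cdot)$. The following are equivalent:*

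(i) (H2) *holds;*

(ii) (H1) *holds for every $P$ and every perturbation as in Definition 2.4;*

(iii) *equivalence* (a) *of Theorem 3.1 holds for all such perturbations, all admissible $(T,G)$ and all $e_i$;*

(iv) *the same is true of equivalence* (b).

*Proof* (i)⇒(ii). Take $p^n,x^n,x$ as in (H1). Fix $i$ and drop it from $F,U,\Gamma$. Let $F^n,\Gamma^n$ correspond to $C_i(p^n)$. Then $\Gamma^n\to\Gamma$ and $u^n:=h_i(p^n,x^n)\to u:=h_i(p^*,x)$. Some points of $F^n(u^n)$ tend to $x_i$, so $x_i\in F(u)$. This holds for every $i$, so (H2) applies. If $F(u)=\{x_i\}$, we are done.

Otherwise $u\in\operatorname{int}U$. Choose a simplex in $U$ with $u$ in its interior, lift its vertices to $\Gamma$, and approximate the lifts in $\Gamma^n$. This gives $r,M>0$ such that, for large $n$, the set $F^n(v)$ contains a point of norm at most $M$ whenever $|v-u^n|\le r$. Given $z\in F(u)$, take $(\hat z^n,\hat u^n)\in\Gamma^n$ tending to $(z,u)$, and put
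$$t_n=\frac{|u^n-\hat u^n|}r+\frac1n,\qquad v^n=u^n+\frac{1-t_n}{t_n}(u^n-\hat u^n).$$
For large $n$ choose $\tilde z^n\in F^n(v^n)$ of norm at most $M$. Then $(1-t_n)\hat z^n+t_n\tilde z^n$ lies in $F^n(u^n)$ and tends to $z$.

By Theorem 3.1, (ii) implies (iii) and (iv).

Finally, let (H2) fail at $\bar x$ and $i$, and put $u=h_i(p^*,\bar x)$. Since $U$ is convex and $u\notin\operatorname{int}U$, there are $u^n\notin\overline U$ with $u^n\to u$. Let $\Gamma_n$ be the part of $\Gamma$ within distance $n$ of $(\bar x_i,u)$, and set
$$\Gamma^n=\operatorname{conv}\bigl(\Gamma_n\cup\{(\bar x_i,u^n)\}\bigr)-(0,u^n-u).$$
These closed convex sets converge to $\Gamma$, and $F^n(u)=\{\bar x_i\}$. Use them to perturb $C_i$ over $P=\{0\}\cup\{1/n:n\in\mathbb N\}$, with $p^*=0$, and perturb nothing else. Take $Y_l=Z_l=\mathbb R$, $T_l=\{0\}$, $e_l=-1$ and
$$G_i=\{d(x,\bar x)+\|z-\bar x_i\|\},\qquad G_l=\{d(x,\bar x)\}\quad(l\ne i).$$
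For $\delta,\epsilon>0$, the set $\Omega(\delta,\epsilon)$ contains $\bar x$ and lies within $\epsilon$ of it. But $S=\emptyset$, so (iii) and (iv) fail. □

We next show that (H2) almost always holds. For bounded $C$ and $u\in U$, put
$$\rho(u)=d(u,\mathbb R^m\setminus U)=\min_{|\nu|=1}\sup_{u'\in U}\nu\cdot(u'-u),\tag{2}$$
$$\omega_B(\epsilon)=\sup\{\|z-z'\|:z\in F(u),\ z'\in F(u'),\ \rho(u)<\epsilon,\ |u-u'|<\epsilon\}.$$
For a bounded linear functional $\xi$, define $\omega_B(\epsilon;\xi)$ in the same way with $|\xi(z-z')|$ in place of $\|z-z'\|$. Writing $u=w-Bz$ with $(z,w)\in C$, we see from (2) that both quantities are lower semicontinuous in $B$.

**Proposition 3.2** *Let $X$ be a Banach space, $C\subset X\times\mathbb R^m$ nonempty, bounded and convex, and $\|\xi\|\le1$. For every coupling $B^0$, $0<\epsilon\le1$ and $\ell>0$,*
$$\bigl|\{b\in\mathbb R^m:\omega_{B^0+b\xi}(\epsilon;\xi)>\ell\}\bigr|\le c\,\epsilon\,\ell^{-m-1},$$
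*where $c$ depends only on $m$ and on bounds for $C$ and $\|B^0\|$.*

*Proof* Replacing $C$ by its image under $(z,w)\mapsto(\xi(z),w-B^0z)$, we may assume that $X=\mathbb R$, $\xi(z)=z$ and $B^0=0$. Let $O\subset\mathbb R^{m+1}$ be the sum of $C$ and the open unit ball. As in [15], we use the Macbeath sets $W(x)=\{v:x\pm v\in O\}$, $x\in O$. The inradius of $W(x)$ is $d(x,\partial O)$. If $y=x+w$ with $w\in\frac12W(x)$, then
$$\tfrac12W(x)\subset W(y)\subset\tfrac32W(x).\tag{3}$$
The first inclusion follows from convexity of $W(x)$, and the second from $x\pm\frac23v=\frac23(y\pm v)+\frac13(x-2w)$.

Let $\Delta$ be the union of the $W(x)$ with $d(x,\partial O)<2\epsilon$, and let $O'=\{y\in O:d(y,\partial O)<3\epsilon\}$. By convexity, $|O'|\le3\epsilon\operatorname{area}(\partial O)\le c\epsilon$. If $v\in W(x)$ with $d(x,\partial O)<2\epsilon$, then integration over $y\in x+\frac12W(x)$ and (3) give
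$$\int_{O'}\frac{\mathbf 1_{2W(y)}(v)}{|W(y)|}\,dy\ge3^{-m-1}.$$
Integrating in $v$, we obtain $|\Delta|\le6^{m+1}|O'|\le c\epsilon$.

Let $E=\{b:\omega_b(\epsilon)>\ell\}$. For $b\in E$ take $z,z',u,u'$ as in the definition of $\omega_b$, with $z-z'>\ell$, and let $\nu$ attain the minimum in (2). Let $x$ be the midpoint of $(z,u+bz)$ and $(z',u'+bz')$. The linear form $(t,w)\mapsto\nu\cdot(w-bt)$ has norm at least $1$, and its value at $x$ is less than $3\epsilon/2$ below its supremum on $C$. Let $n$ be its normalized gradient and $\hat x=x+(1-\epsilon/2)n$. Then $\hat x\in O$ and $d(\hat x,\partial O)<2\epsilon$. Since $|u-u'|<\epsilon$, we also have $\hat x\pm\frac{z-z'}2(1,b)\in O$.

Hence $\Delta$ contains $\{t(1,b):0<t<\ell/2,\ b\in E\}$, whose volume is $|E|(\ell/2)^{m+1}/(m+1)$. □

**Theorem 3.3** *For convex constraints there are sets $\mathcal B_i$, depending only on $C_i$ and containing almost every coupling, such that for $B_i\in\mathcal B_i$ the set $F_i(u)$ has at most one point whenever $u\notin\operatorname{int}U_i$. If $B_i\in\mathcal B_i$ for all $i$, then equivalences* (a) *and* (b) *of Theorem 3.1 hold for all $h_i$, all perturbations as in Definition 2.4 and all admissible $(T,G)$.*

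*Proof* Drop $i$. Choose functionals $\xi_j$ of norm at most $1$ that separate the points of $X$. Let $C^r$ be the part of $C$ in the ball of radius $r$, for large $r\in\mathbb N$. Let $N_{j,r}$ be the Borel set of those $B$ for which $\inf_\epsilon\omega_B(\epsilon;\xi_j)>0$, computed for $C^r$.

Take independent $b_j$, uniform in the unit ball of $\mathbb R^m$. The law of $\sum2^{-j}b_j\xi_j$ has compact support. Conditioning on all $b_l$ with $l\ne j$ and using Proposition 3.2, we see that this law vanishes on every translate of $N_{j,r}$. Let $\mathcal B$ be the complement of $\bigcup N_{j,r}$.

Suppose $B\in\mathcal B$, $u\notin\operatorname{int}U$ and $z,z'\in F(u)$. For large $r$, both points lie in $F^r(u)$, and $\rho(u)=0$ for $C^r$. So $\xi_j(z-z')=0$ for all $j$, and $z=z'$. The last assertion follows from Theorem 3.2. □

**Remark 3.2** In finite dimensions, the assertion about $F_i(u)$ is a form of the classical results in [15, 16]. Since $\mathcal B_i$ does not depend on $h_i$, Theorem 3.3 covers shared constraints, in which $h_i$ involves the other couplings.

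**Example 3.1** Let two players choose $x_1,x_2\in\mathbb R$ subject to $x_1^2+x_2^2+B_1x_1+B_2x_2\le1$. Player 1 has any continuous cost, and player 2 maximizes $x_2$. For every $(B_1,B_2)$ the top of the disc is a solution. There $A_1$ is a singleton, and it is empty just above. So the Slater condition and the hypotheses of [9] fail for every coupling, while Theorem 3.3 applies.

We turn to rates. Consider functions $\varphi$ of one of two types, where $\psi$ is a modulus:
$$\varphi=\psi^{1/(m+1)}\ \text{ with }\int_0^1\frac{dt}{\psi(t)}<\infty,\qquad\text{or}\qquad m=1\ \text{ and }\ \varphi(t)=t^{1/2}.\tag{4}$$
In both cases $\varphi$ is a modulus.

**Proposition 3.3** *Let $C\subset\mathbb R^k\times\mathbb R^m$ be nonempty, compact and convex, and let $\varphi$ satisfy* (4). *For almost every $B$ there is $c$ such that*
$$\mathcal H(F(u),F'(u'))\le c(\delta+\varphi(\delta))$$
*whenever $C'$ is compact and convex, $\mathcal H(C,C')\le\delta$, $u\in U$, $u'\in U'$ and $|u-u'|\le\delta$.*

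*Proof* We first show that $\omega_B\le c\varphi$ for almost every $B$. In the first case of (4), apply Proposition 3.2 to each coordinate functional and use Fubini's theorem. Within a bounded set of matrices, those with $\omega_B(2^{-n})>\varphi(2^{-n})$ have measure at most $c2^{-n}/\psi(2^{-n})$, which is summable. The claim follows from the Borel-Cantelli lemma, since $\omega_B$ is bounded and nondecreasing and $\varphi(2t)\le2\varphi(t)$.

In the second case, $\sigma(B)=\max_{(z,w)\in C}(w-Bz)$ is convex and Lipschitz. By Alexandrov's theorem it has a second-order expansion at almost every $B$. For such $B$ there are $z_0$ and $c>0$ with $\sigma(B+q)\le\sigma(B)-q\cdot z_0+c|q|^2$ for all $q$. If $z\in F(u)$ and $u\ge\max U-2\epsilon$, this gives $q\cdot(z_0-z)\le2\epsilon+c|q|^2$ for all $q$, so $|z-z_0|^2\le8c\epsilon$. The other endpoint of $U$ is treated alike, and the claim follows.

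Fix $B$ with $\omega_B\le c\varphi$. After multiplying $\delta$ by $1+\|B\|$, we may assume that each point of $\Gamma$ or $\Gamma'$ is within $\delta$, in both coordinates, of a point of the other set. In particular, for $z'\in F'(u')$ there is $(z_1,u_1)\in\Gamma$ with $|z_1-z'|\le\delta$ and $|u_1-u|\le2\delta$. Put $\rho=\rho(u)$. If $\rho\le4\delta$, then $|z-z'|\le\delta+\omega_B(5\delta)$ for all $z\in F(u)$, and we are done.

Let $\rho>4\delta$, $t=4\delta/\rho$ and $\omega=\omega_B(2\rho)$. We use convex combinations as in [13]. The point $u_2=u+\frac{1-t}t(u-u_1)$ is within $\rho/2$ of $u$, so there is $z_2\in F(u_2)$. Then $(1-t)z_1+tz_2\in F(u)$ and $|z_1-z_2|\le2\omega$. Hence $d(z',F(u))\le\delta+2t\omega$.

Conversely, let $z\in F(u)$, and let $V$ be the compact convex set of those $v$ with $d(z,F'(v))\le\omega+\delta$. The ball of radius $\rho$ about $u$ lies within $\delta$ of $V$. Comparing support functions, we see that $V$ contains the ball of radius $\rho-\delta$ about $u$, and hence the ball of radius $\rho/2$ about $u'$. Take $(z_1,u_1)\in\Gamma'$ within $\delta$ of $(z,u)$ in both coordinates. Then $u'+\frac{1-t}t(u'-u_1)\in V$, and the same convex combination gives $d(z,F'(u'))\le\delta+t\omega$.

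Finally, $t\omega\le c(4\delta/\rho)\varphi(2\rho)\le8c\varphi(\delta)$. □

Let $\Omega_0(\delta,\epsilon)$ be defined like $\Omega(\delta,\epsilon)$, but with the unperturbed constraints $A_i(p^*,x)$, as in [9]. Let $\operatorname{dom}A$ be the set of $x$ at which all $A_i(p^*,x)$ are nonempty.

**Theorem 3.4** *Let $I$ be finite and the constraints convex, with $X_i$ Euclidean, $m_i\le m$ and $C_i(p)$ compact. Suppose that, for some $L\ge1$ and all arguments,*

(i) *$\mathcal H(C_i(p),C_i)\le Ld_0(p,p^*)$ and $|h_i(p,x)-h_i(p^*,x)|\le Ld_0(p,p^*)$;*

(ii) *$G_i(p,x,y,z')\subset G_i(p,x,y,z)+[0,L|z-z'|]e_i(x)$.*

*Let $\varphi$ satisfy* (4). *For all $(B_i)$ outside a null set depending only on $(C_i)$ and $\varphi$, there is $c$ such that*
$$\Omega(\delta,\epsilon)\cap\operatorname{dom}A\subset\Omega_0(\delta,\epsilon+c\varphi(\delta))\qquad(0<\delta\le1,\ \epsilon\ge0).\tag{5}$$

*Proof* On $(0,1]$ we have $\delta\le c\varphi(\delta)$ and $\varphi(L\delta)\le L\varphi(\delta)$. In the first case of (4) we also have $\psi^{1/(m_i+1)}\le c\varphi$ there. Let $x\in\operatorname{dom}A$ be an $\epsilon$-solution at $p$, with $d_0(p,p^*)\le\delta$. Both $A_i(p,x)$ and $A_i(p^*,x)$ are nonempty, so by Proposition 3.3 their Hausdorff distance is at most $c\varphi(\delta)$. Thus $d_i(x_i,A_i(p^*,x))\le\epsilon+c\varphi(\delta)$. For $z\in A_i(p^*,x)$, apply (ii) with a nearest point $z'\in A_i(p,x)$. This gives $0\in G_i(p,x,y,z)+[0,\epsilon+Lc\varphi(\delta)]e_i(x)$. □

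The integral in (4) arose from a sum over scales. The next proposition shows that for $m\ge2$ this loss cannot be avoided. Step 5 of its proof uses the energy method of Kaufman [21].

**Proposition 3.4** *Let $m\ge2$, let $\psi$ be a modulus with $\int_0^1dt/\psi(t)=\infty$, and put $\varphi=\psi^{1/(m+1)}$. There is a compact convex set $C=-C\subset\mathbb R\times\mathbb R^m$ such that, for almost every $b\in\mathbb R^m$,*
$$\limsup_{\epsilon\to0}\omega_b(\epsilon)/\varphi(\epsilon)=\infty.\tag{6}$$

*Proof* The notation of this proof is local. Constants $c$ and $O(\cdot)$ depend only on $m$, and levels $j$ start at a sufficiently large $j_0$.

*Step 1: parameters.* Put
$$R_j=2^{2^j},\quad t_j=R_j^{-15m},\quad\kappa_{j+1}=t_j^{m-1}R_j^{-m-1},\quad M_j=t_j^mR_j^{m+3},\quad\Lambda_j=t_j^mR_j^{2m+5}.$$
Each of these numbers is squared when $j$ increases by one. Therefore
$$\Lambda_j/(\kappa_jt_j)=R_j^{(-15m(m-1)+5m+11)/2}\le R_j^{-4}.\tag{7}$$
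Let $N=(15m+2)(m+1)$ and $\beta_j=R_j^{-N}/\psi(R_j^{-N})$. The integral of $1/\psi$ over $[R_{j+1}^{-N},R_j^{-N}]$ is at most $N2^j\beta_j$, so $\sum2^j\beta_j=\infty$. Set $a_j=\beta_j/\sum_{j_0\le i\le j}2^i\beta_i$. Then $a_j\le1$, $a_j/\beta_j\to0$, and $\sum2^ja_j=\infty$ by the Abel-Dini theorem.

Call $j$ *active* if $a_j\ge1/R_j$. Put $\alpha_j=2^ja_j$ for active $j$ and $\alpha_j=0$ otherwise. Since $\sum2^j/R_j<\infty$, we have $\sum\alpha_j=\infty$.

*Step 2: a model function.* Omit the index $j$, and put $\tau=t/(4m)$ and $\eta=\tau R^{-m-2}$. Define convex piecewise affine functions $\zeta,\vartheta$, vanishing at $0$, by
$$\zeta'(y)=\sum_{n=1}^{2^j}d_n2^{-mn}\quad(0\le y<\tau),\qquad\vartheta'(y)=\lfloor y/\eta\rfloor\quad(|y|<mt),$$
where the $d_n$ are the binary digits of $y/\tau$. Continue both affinely outside these intervals. Let
$$\pi_j(y)=a\tau^m\sum_{i<m}2^{i-1}\zeta(y_i)+M\vartheta(y_m).$$
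This convex function is $c\Lambda$-Lipschitz. It is locally affine off at most $cR^{m+2}$ hyperplanes. The sets $\{r\eta\le y_m\le(r+1)\eta\}$, $r\in\mathbb Z$, are called *strips*.

For $1\le n\le2^j$ put $\ell=\tau2^{-n}$. Divide $[0,\tau)^m$ into $(\tau/\ell)^{m-1}\tau/\eta$ boxes $\Pi$ of size $\ell\times\dots\times\ell\times\eta$. Let $\gamma_\Pi$ be the vector obtained from $\nabla\pi_j$ on $\Pi$ by keeping only the first $n$ digits in $\zeta'$. Whenever $(y_1,\dots,y_{m-1})$ lies in the base of $\Pi$, the first $m-1$ components of $\nabla\pi_j(y)-\gamma_\Pi$ are $O(a\ell^m)$. Put
$$V_n=[1,1+2^{-m-2}]^{m-1}\times(4\eta/\ell,8\eta/\ell].$$
These sets are disjoint, and $Mv_m\ge Rt^m$ on each of them.

For $v\in V_n$, the numbers $\gamma_\Pi\cdot v$ are $a\ell^m/4$-separated. To see this, take two boxes with digits $d_{l,i}$ and $d'_{l,i}$, and put $s_l=\sum_{i<m}2^{i-1}(d_{l,i}-d'_{l,i})v_i$. Always $|s_l|\le(2^m-1)/2$. At the first place $l_0\le n$ where the digits differ, $|s_{l_0}|\ge7/8$. Thus
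$$\Bigl|\sum_l2^{-ml}s_l\Bigr|\ge\tfrac38\,2^{-ml_0},$$
which settles boxes in the same strip. For different strips the difference is at least $Mv_m-\tau^m$, which is larger than required.

For active $j$, let $E_j$ consist of all $(v,s)$ such that $v\in V_n$ and $|s-\gamma_\Pi\cdot v|<a\ell^m/8$ for some $n$ and some box $\Pi$ of that generation. For other $j$, let $E_j=\emptyset$. The section of $E_j$ over $v\in V_n$ has length $a\tau^m\ell/(4\eta)$, and $|V_n|$ is a constant multiple of $\eta/\ell$. So all $2^j$ values of $n$ contribute the same volume.

Let $q_j(r,s)$ be the proportion of the sphere $|v|=r$ on which $(v,s)\in E_j$. Since $V_n$ occupies a proportion at most $c\eta/\ell$ of any such sphere,
$$c^{-1}\alpha_jt_j^m\le|E_j|\le c\alpha_jt_j^m,\qquad\int q_j(r,s)\,ds\le c\alpha_jt_j^m.\tag{8}$$
On $E_j$ we have $1\le|v|\le2m$, $|v_m|\le8/R_j$ and $|s|\le c\Lambda_j$.

*Step 3: a random convex function.* Divide $[0,1]^m$ into cubes $Q$ of side $t_j$, called cubes of level $j$. These subdivisions are nested. Let $x_Q$ be the centre of $Q$, and $Q^\circ$ the concentric cube of side $(1-1/R_j)t_j$. Choose independent Haar-distributed orthogonal matrices $O_Q$, and put $\pi_Q(x)=\pi_j(O_Q(x-x_Q))$ and
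$$f_j(x)=\max_{Q\text{ of level }j}\Bigl[\tfrac12\kappa_j\bigl(|x|^2-|x-x_Q|^2\bigr)+\pi_Q(x)\Bigr],\qquad f=\sum_{j\ge j_0}f_j.$$
Each $f_j$ is convex and $c\kappa_j$-Lipschitz, with $f_j(0)=O(\kappa_j)$. So $f$ is finite and convex on $\mathbb R^m$.

Let $x\in Q$, and let $Q'$ attain the maximum at $x$. Since $|\pi_Q(x)|\le c\Lambda_j|x-x_Q|$, and likewise for $Q'$, (7) gives
$$|x-x_{Q'}|\le|x-x_Q|+ct_jR_j^{-4}.$$
Hence $\nabla f_j(x)=\kappa_jx+O(\kappa_jt_j)$ almost everywhere on $[0,1]^m$. Moreover $Q'=Q$ if $x\in Q^\circ$, since otherwise $|x-x_{Q'}|^2-|x-x_Q|^2\ge t_j^2/R_j$.

Call all cubes of level $j_0$ *good*. A child of a good cube $Q$ is good if it lies in $Q^\circ$ and $\pi_Q$ is affine on it. The proportion of children that are not good is at most $c/R_j+cR_j^{m+2}t_{j+1}/t_j\le c/R_j$. So the good cubes of each level have total volume at least $1/2$.

For a good cube $Q$ of level $j$, with ancestor $Q_i$ at level $i$, put
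$$g_Q=\sum_{j_0\le i<j}\bigl(\kappa_ix_{Q_i}+\nabla\pi_{Q_i}(x_Q)\bigr)+\lambda_jx_Q,\qquad\lambda_j=\sum_{i\ge j}\kappa_i\le2\kappa_j.$$
Both the goodness of $Q$ and the vector $g_Q$ depend only on the matrices of the strict ancestors of $Q$. By the preceding estimates,
$$f(x)-\pi_Q(x)-g_Q\cdot x\ \text{ is }c\kappa_{j+1}t_j\text{-Lipschitz on }Q^\circ.\tag{9}$$

*Step 4: an energy bound.* We claim that there is $c_0$, depending only on $m$ and $j_0$, such that for every good $Q$ of level $j$ and every $j'\ge j$,
$$\sum_{Q'}\frac{t_{j'}^m}{|g_Q-g_{Q'}|}\le c_0,\tag{10}$$
where $Q'$ runs over the good cubes of level $j'$ not contained in $Q$.

Let $i$ be the first level at which the cubes $J\supset Q$ and $J'\supset Q'$ differ. If $i>j_0$ and $H$ is their parent, then
$$g_J-g_{J'}=\nabla\pi_H(x_J)-\nabla\pi_H(x_{J'})+\lambda_i(x_J-x_{J'}).$$
For $i=j_0$ only the last term is present. Monotonicity of $\nabla\pi_H$ gives $|g_J-g_{J'}|\ge\kappa_i|x_J-x_{J'}|\ge\kappa_it_i$. Passing from a cube of level $l$ to a good child changes $g$ by $O(\Lambda_l)$. Hence, by (7),
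$$|g_Q-g_{Q'}|\ge\tfrac12|g_J-g_{J'}|\ge\tfrac12R_i^4\Lambda_i.\tag{11}$$
It therefore suffices to bound $\sum_{J'}t_i^m/|g_J-g_{J'}|$ and to sum over $i$.

For $i=j_0$ this sum is at most $c/\kappa_{j_0}$. For $i>j_0$, let $t,R,M,\eta$ refer to level $i-1$. Each good child of $H$ lies in one strip of $\pi_H$. If $J$ and $J'$ lie in different strips, then $|g_J-g_{J'}|\ge M-c\kappa_it\ge M/2$, so these $J'$ contribute at most $2t^m/M\le2/R$.

The strip $\Sigma$ containing $J$ meets a ball of radius $r$ in volume at most $c\min\{\eta,r\}r^{m-1}$. So the remaining $J'$ contribute at most
$$\frac c{\kappa_i}\int_{\Sigma\cap H}\frac{dx}{|x-x_J|}\le\frac{c\,\eta\,t^{m-2}\log R}{\kappa_i}\le\frac{c\log R}R.$$
These bounds are summable in $i$, which proves (10).

*Step 5: a second moment estimate.* For a good cube $Q$ of level $j$ put
$$E_Q=\{(v,s):(O_Qv,\ s-g_Q\cdot v)\in E_j\},$$
and put $E_Q=\emptyset$ for the other cubes. All these sets lie in a fixed cylinder $\{|v|\le2m,\ |s|\le s_0\}$. Choose $(v,s)$ uniformly in it, independently of the matrices. Let $Z_k$ count the cubes of level at most $k$ with $(v,s)\in E_Q$, and let $\sigma_k=\sum_{j\le k}\alpha_j$. Since $|E_Q|=|E_j|$ for good $Q$, (8) gives $c^{-1}\sigma_k\le\mathbb EZ_k\le c\sigma_k$.

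Consider distinct cubes $Q,Q'$ of levels $j\le j'$. Suppose first that $Q'\subset Q$. Membership in $E_Q$ requires $|v|\ge1$ and $|(O_Qv)_m|\le8/R_j$, an event of probability at most $c/R_j$. Integrating first over $O_{Q'}$ and $s$ and using (8), we find that $(v,s)\in E_Q\cap E_{Q'}$ has probability at most $c\alpha_{j'}t_{j'}^m/R_j$. Such pairs contribute at most $c\sigma_k$ to $\mathbb EZ_k^2$.

If $Q'\not\subset Q$, condition on $|v|=r\ge1$ and on all matrices except $O_Q$ and $O_{Q'}$. This determines whether the cubes are good and, if they are, the vector $g=g_Q-g_{Q'}$. The conditional probability is then at most $c$ times the spherical mean of $\Phi(g\cdot v)$, where
$$\Phi(\theta)=\int q_j(r,s)\,q_{j'}(r,s+\theta)\,ds.$$
By (11), $\Phi$ is supported in $|\theta|\le c\Lambda_j\le|g|/2$. On this interval the density of $g\cdot v$ is at most $c/|g|$, because $m\ge2$. By (8), the conditional probability is at most $c\alpha_j\alpha_{j'}t_j^mt_{j'}^m/|g|$. By (10), these pairs contribute at most $cc_0\sigma_k^2$.

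Thus $\mathbb EZ_k^2/(\mathbb EZ_k)^2$ is bounded for large $k$, while $\mathbb EZ_k\to\infty$. The Paley-Zygmund inequality
$$\mathbb P\bigl(Z_k\ge\tfrac12\mathbb EZ_k\bigr)\ge\frac{(\mathbb EZ_k)^2}{4\,\mathbb EZ_k^2}$$
shows that $\sup_kZ_k=\infty$ with positive probability. By Fubini's theorem we may fix the matrices so that a set of $(v,s)$ of positive measure lies in sets $E_Q$ of infinitely many levels.

*Step 6: long fibres near the boundary.* Let $(v,s)\in E_Q$, with level $j$, scale $\ell$ and box $\Pi$. Let $x$ be the point for which $O_Q(x-x_Q)$ is the centre of $\Pi$, and consider the convex function $\chi(\theta)=f(x+\theta v)-s\theta$.

For $|\theta|\le\ell/4$, the point $x+\theta v$ stays in $Q^\circ$, and its first $m-1$ model coordinates stay in the base of $\Pi$. It leaves the strip of $\Pi$ at $\pm\theta_0$, where $\theta_0=\eta/(2(O_Qv)_m)\in[\ell/16,\ell/8)$. Since $j$ is active and $\ell\ge\tau/R_j$, we have $\kappa_{j+1}t_j\le ca_j\ell^m$. So (9) gives $|\chi'|\le ca_j\ell^m$ on $(-\theta_0,\theta_0)$.

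Just beyond $\pm\theta_0$, the term $M_j\vartheta$ changes the slope by at least $R_jt_j^m$, which exceeds these errors. Hence $\chi$ attains its global minimum $\chi_0$ on $[-\theta_0,\theta_0]$. On this interval $\chi\le\chi_0+\epsilon$, where $\epsilon=ca_j\ell^{m+1}$ and $c\ge1$.

Let $C^0=\{(x,r):x\in[0,1]^m,\ f(x)\le r\le1+\max_{[0,1]^m}f\}$, with $z=x_1$ as first coordinate. If $v_1\ne0$, put $b=(v_2,\dots,v_m,s)/v_1$. The sets $F(u)$ are the $z$-projections of the sections of $C^0$ by lines parallel to $(v,s)$. The line $\theta\mapsto(x+\theta v,r+s\theta)$ misses $C^0$ if $r<\chi_0$. If $r=\chi_0+\epsilon$, it lies in $C^0$ for $|\theta|\le\theta_0$. So $\omega_b(2\epsilon)\ge|v_1|\ell/8$.

On the other hand, $\epsilon\ge R_j^{-N}$, whence $\psi(2\epsilon)\le2\epsilon/\beta_j=o(\ell^{m+1})$ as $j\to\infty$. Preimages of null sets under $(v,s)\mapsto b$ are null. Thus $C^0$ satisfies (6) on a Borel set $\mathcal E$ of positive measure.

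*Step 7: full measure.* Adding a compact convex set to a compact convex $C$ does not decrease $\omega_b$. Indeed, add to both test points a point of the new summand that maximizes $\nu\cdot(w-bz)$, where $\nu$ attains the minimum in (2). Dilations preserve (6), and the shear $(z,w)\mapsto(z,w+qz)$ translates $\mathcal E$ by $q$.

Enumerate $\mathbb Q^m=\{q_l\}$. Let $C^l$ be the shear of $C^0$ by $q_l$, scaled into the ball of radius $2^{-l}$. Then $C=\sum_{l\ge1}(C^l-C^l)$ satisfies (6) on $\mathcal E+\mathbb Q^m$, which has full measure. □

**Theorem 3.5** *Let $m\ge2$ and $\varphi=\psi^{1/(m+1)}$, where $\psi$ is a modulus with $\int_0^1dt/\psi(t)=\infty$; or let $m=1$ and $0<\varphi(\delta)=o(\delta^{1/2})$. There are compact convex sets $C_1,C_2$, with $m_1=m_2=m$, having the following property. For almost every $B_1$ and every $B_2$, some system satisfying* (i) *and* (ii) *of Theorem 3.4 violates* (5) *for every $c$.*

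*Proof* Let $C_1$ be the set of Proposition 3.4 if $m\ge2$. If $m=1$, let it be the unit disc, for which $\omega_b(\epsilon)$ has order $\epsilon^{1/2}$. Write $F,U$ for $F_1,U_1$. For almost every $B_1=b$, the ratio $\omega_b(\epsilon)/\varphi(2\epsilon)$ is unbounded as $\epsilon\to0$, and $F$ is single-valued on $\partial U$ by Theorem 3.3. Fix such a $b$, and choose $r>0$ with $U$ inside the ball of radius $r$.

Let $K_1$ be the projection of $C_1$ on $\mathbb R$, let $K_2$ be the unit ball of $\mathbb R^m$, and let $C_2=K_2\times[-1,1]^m$. Take $P=\mathbb R^m$, $p^*=0$, $C_i(p)=C_i$, $T_i=\{0\}$, $e_i=1$ and
$$h_1=rx_2+p,\qquad h_2=-B_2x_2,\qquad G_1=(-\infty,x_1-z],\qquad G_2=\mathbb R.$$
If $u,u'\in U$ and $|u-u'|\le\delta\le1$, then $(\max F(u'),u/r)\in\operatorname{dom}A$ is a $0$-solution at $p=u'-u$. So (5) would give $|\max F(u')-\max F(u)|\le c\varphi(\delta)$. By the symmetry of $C_1$, the same would hold for the minima. Comparing both points in the definition of $\omega_b$ with the single value of $F$ at a boundary point nearest to $u$, we would get $\omega_b(\epsilon)\le2c\varphi(2\epsilon)$ for $\epsilon\le1/2$. This is a contradiction. □

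**Remark 3.3** Theorems 3.4 and 3.5 together form the integral test. For $m\ge2$, the rate $(\delta\log^\beta(1/\delta))^{1/(m+1)}$, as $\delta\to0$, is valid for all $(C_i)$ and almost every coupling exactly when $\beta>1$. Thus every Hölder exponent below $1/(m+1)$ is valid, whatever the dimensions of the $X_i$, while the exponent $1/(m+1)$ itself is valid only for $m=1$.

## 4 The Hadamard well-posedness for (SQVIP)

In this section $I$ is finite, $X_i,Y_i,Z_i$ are Euclidean, $K_i$ is compact and convex, and $p$ is suppressed. Following [9], let $\mathcal M_i$ consist of the triples $(A_i,T_i,G_i)$ of bounded mappings with nonempty compact convex values, where $A_i$ is continuous and $T_i,G_i$ are u.s.c. Mappings converge when their graphs do. The solution set for $(A_i^n,T_i^n,G_i^n)$ is denoted by $S_n$.

**Definition 4.1** [9] (SQVIP) is *Hadamard well-posed* if $S\ne\emptyset$ and, whenever $(A_i^n,T_i^n,G_i^n)\to(A_i,T_i,G_i)$ in $\mathcal M_i$ for all $i$, each sequence $x^n\in S_n$ has a cluster point in $S$.

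Theorems 4.2 and 4.3 of [9] assert that always $\limsup S_n\subset S$, so that every solvable system is Hadamard well-posed. Both assertions are false.

**Example 4.1** Take one index and
$$K=A(x)=[0,1],\qquad T(x)=\{0\},\qquad G(x,y,z)=\{\max(z-x,0)\}.$$
Then $S=\{1\}$. The continuous mappings $A^n(x)=[0,\min(1,nx)]$ converge to $A$, yet $0\in S_n$ for all $n$. The gap in [9] is that graphical convergence approximates a point of $A(x)$ along *some* sequence $x^n\to x$, which need not be the given sequence of solutions.

Let $D\supset S$ be the set of $x\in K$ such that, for some $y$ and all $i$,
$$x_i\in A_i(x),\qquad y_i\in T_i(x),\qquad0\in G_i(x,y,x_i).$$

**Theorem 4.1** *Let $(A_i,T_i,G_i)\in\mathcal M_i$ for all $i$. The union of the sets $\limsup S_n$ over all approximations in Definition 4.1 equals $D$. Hence* (SQVIP) *is Hadamard well-posed if and only if $S=D\neq\emptyset$.*

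*Proof* Let $x^n\in S_n$ tend to $x$ along a subsequence, with associated points $y^n$. The graph of $T_i^n$ is connected, since $K$ is connected and $T_i^n$ is u.s.c. with nonempty connected values. These graphs converge to a nonempty compact set. They are therefore eventually uniformly bounded, for otherwise infinitely many would meet a sphere enclosing the limit. So we may assume $y^n\to y$, and then $y_i\in T_i(x)$. Since $x_i^n\in A_i^n(x^n)$, we have $0\in G_i^n(x^n,y^n,x_i^n)$. Passing to the limit gives $x\in D$.

Conversely, let $\bar x\in D$. If $K$ is a point, then $D=S$. Otherwise put $t_n(x)=\min\{1,n|x-\bar x|\}$ and
$$A_i^n(x)=(1-t_n(x))\bar x_i+t_n(x)A_i(x),$$
and leave $T_i,G_i$ unchanged. These triples lie in $\mathcal M_i$, and $\bar x\in S_n$ because $A_i^n(\bar x)=\{\bar x_i\}$.

Outside any neighbourhood of $\bar x$, eventually $A_i^n=A_i$. Over $\bar x$, the outer limit of the graphs lies in $A_i(\bar x)$, because $A_i$ is u.s.c. and $A_i(\bar x)$ is convex and contains $\bar x_i$. The inner limit is closed and contains the graph of $A_i$ over $K\setminus\{\bar x\}$. Since $\bar x$ is not isolated and $A_i$ is lower semicontinuous, it contains the whole graph. Thus $A_i^n\to A_i$.

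The last assertion follows from the compactness of $K$. □

**Remark 4.1** For equilibrium problems, $0\in G_i(x,y,x_i)$ holds identically. Definition 4.1 is then satisfied only if every fixed point of $\prod A_i$ is a solution. For convex constraints, the conclusion intended in [9] can nevertheless be recovered.

**Theorem 4.2** *Let $A_i$ and $A_i^n$ have the form* (1), *with a common coupling $B_i$, nonempty closed convex sets $C_i^n\to C_i$, and continuous $h_i^n\to h_i$ uniformly. They need not be continuous or have nonempty values. Let $T_i^n\to T_i$ and $G_i^n\to G_i$ be as in Definition 4.1.*

(a) *If* (H2) *holds, in particular for almost every $(B_i)$, then each sequence $x^n\in S_n$ has a cluster point in $S$.*

(b) *If* (H2) *fails, this conclusion fails for some choice of $T$, $G$ and of the approximations.*

*Proof* (a) As in Theorem 4.1, pass to a subsequence with $x^n\to x$ and $y^n\to y$, where $y_i\in T_i(x)$. Apply Theorem 3.2(ii) with $P=\{0\}\cup\{1/n:n\in\mathbb N\}$. It gives $x_i\in A_i(x)$ and, for each $z\in A_i(x)$, points $z^n\in A_i^n(x^n)$ tending to $z$. From $0\in G_i^n(x^n,y^n,z^n)$ we obtain $0\in G_i(x,y,z)$, so $x\in S$. Theorem 3.3 gives (H2) for almost every $(B_i)$.

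(b) Use the data constructed in the proof of Theorem 3.2. The mappings $G_l$ are single-valued, continuous and bounded, $\bar x\in S_n$ for all $n$, and $S=\emptyset$. □
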